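\documentclass{article}
\usepackage[paper=letterpaper,centering,margin=1.0in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newcommand{\Rg}{\mathcal R\!g}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ind}{\mathbb I}

\begin{document}

\title{Sharp and Gap-Free Regret Bounds for a Policy Gradient Algorithm for Multi-arm Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study SAMBA, the policy gradient algorithm of Denisov and Walton, on finite-arm bandit problems with bounded rewards.
We determine the order of its regret for every instance with a unique optimal arm and every learning parameter $\alpha\in(0,1)$. As $\alpha$ increases, the order passes through $\log T$, $T^{1-\theta}$, $T/\log T$ and $T$, with explicit thresholds and exponent.
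Below the first threshold we find the regret up to an additive constant and give an explicit finite-time bound.
We then show that a different learning rate, which has no tuning parameter, gives regret at most $\sum_a 4\log T/\Delta_a+O(1)$ on every instance, where the $\Delta_a$ are the positive gaps.
This learning rate depends on time. We prove that, under a doubling condition, no learning rate depending only on the state has logarithmic regret on every instance.
\end{abstract}

\section{Introduction.}

A policy gradient algorithm for a multi-arm bandit problem keeps a probability distribution on the arms. It plays an arm drawn from this distribution and then moves the distribution along an unbiased estimate of the reward gradient. It keeps no reward averages and adds no exploration bonus. Exploration is therefore controlled by the learning rate alone. If the learning rate is too small, poor arms are discarded slowly. If it is too large, the best arm can be lost.

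Denisov and Walton \cite{DW} introduced an algorithm of this type, called SAMBA, and analysed it as a Markov chain. Consider $N$ Bernoulli arms with best mean $r^\star$ and smallest gap $\Delta$. Their main theorem states that the regret $\Rg(T)$ with learning parameter $\alpha$ satisfies
\begin{equation}\label{eq:DW}
\Rg(T)\le \frac{N}{\alpha\Delta}\log T+Q
\qquad\text{if}\qquad
\alpha<\frac{\Delta}{r^\star-\Delta},
\end{equation}
where $Q$ is finite but not explicit. They also remove the condition on $\alpha$, at the price of a factor that grows slowly with $T$. They leave two questions open. Which values of $\alpha$ give logarithmic regret? Can a policy gradient algorithm have $O(\log T)$ regret without knowing the gap?

We answer both questions for SAMBA, and we allow arbitrary reward distributions on $[0,1]$. Theorem \ref{thm:log} replaces $N/(\alpha\Delta)$ in \eqref{eq:DW} by the exact coefficient, which is at most $(N-1)/\alpha$. It also gives a finite-time bound whose additive term is explicit and quadratic in $N$. Theorem \ref{thm:phase} gives matching upper and lower bounds for all remaining values of $\alpha$.

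Theorem \ref{thm:free} removes the condition in \eqref{eq:DW} with no extra factor in $T$. We keep the SAMBA update and change only its learning rate. The coefficient of $\log T$ becomes $\sum_a 4/\Delta_a$, which is of the order of the lower bound of Lai and Robbins \cite{LR}. By comparison, even with the best admissible $\alpha$, the coefficient in \eqref{eq:DW} is of order $N/\Delta^2$ for small gaps. The new learning rate uses the elapsed time, and Theorem \ref{thm:clock} shows that a regular function of the state cannot take its place.

\subsection{Further Literature.}

Liu, Wang and Fang \cite{LWF} extend \eqref{eq:DW} to corrupted rewards, under the same condition on $\alpha$. We know of no earlier improvement of \eqref{eq:DW} itself.

Most recent work concerns the softmax policy gradient algorithm. Mei et al.\ \cite{Mei} prove that it converges almost surely for every constant learning rate. Theorem \ref{thm:phase} shows that SAMBA does not. Baudry et al.\ \cite{Baudry} find a threshold for two arms, below which softmax has logarithmic regret and above which it has polynomial regret on some instances. For $N$ arms, Lattimore \cite{Lat1,Lat2} proves regret bounds for learning rates of order $\Delta^2/\log T$, and Jia and Ouyang \cite{JO} prove logarithmic regret for learning rates of order $\Delta/N$. Each of these regret guarantees requires tuning to the gap. Convergence to a wrong arm under large steps was studied earlier for the Narendra--Shapiro algorithm by Lamberton, Pag\`es and Tarr\`es \cite{LPT}.

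The work closest to Theorem \ref{thm:free} comes from mirror descent. The Tsallis-INF algorithm of Zimmert and Seldin \cite{ZS} has regret $O(\sum_a\log T/\Delta_a)$ without tuning; see Ito \cite{Ito} for the case of several optimal arms. Zimmert and Marinov \cite{ZM} prove the same bound, with a unique optimal arm, for a linearization called TS-Prod. The scaling $p_a^{3/2}/\sqrt t$ of our learning rate is the one in TS-Prod. That algorithm adds a bias to the observed losses, which keeps the probabilities away from zero and cancels error terms in the analysis. The new point in Theorem \ref{thm:free} is that the unbiased gradient step already suffices. Tsallis-INF and TS-Prod have smaller lower-order terms than ours, and they have adversarial guarantees that we do not claim.

We take the Lyapunov function $1/p_{a^\star}$, and the drift of $p_{a^\star}$ when the optimal arm $a^\star$ leads, from \cite{DW}. Logarithmic potentials related to that of Proposition \ref{prop:leader} are used for other algorithms in \cite{JO,ZM}. Our estimates of excursion lengths follow the method of Lamperti \cite{Lam63} and of Aspandiiarov, Iasnogorodski and Menshikov \cite{AIM}. The maximization in Proposition \ref{prop:U} is a form of the self-bounding argument in \cite{ZS}.

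\subsection{Organization.}

Section \ref{sec:prelim} motivates and states the results. Section \ref{sec:model} sets out the model and two basic lemmas. Theorems \ref{thm:log}, \ref{thm:phase}, \ref{thm:free} and \ref{thm:clock} are proved in Sections \ref{sec:log}, \ref{sec:phase}, \ref{sec:free} and \ref{sec:clock}, respectively. The last two proofs depend only on Section \ref{sec:model}. Section \ref{sec:conc} lists some remaining questions.

\section{Preliminaries.}\label{sec:prelim}

Arm $a$ has a reward $R_a\in[0,1]$ with mean $r_a$. We write $r^\star=\max_a r_a$ and $\Delta_a=r^\star-r_a$. The smallest positive gap is $\Delta$, and $r^\circ=r^\star-\Delta$ is the best sub-optimal mean. When the optimal arm is unique, we call it $a^\star$ and call its reward $R^\star$.

SAMBA starts from the uniform distribution and plays arm $a$ with probability $p_a$. Let $I_a$ indicate that $a$ is played. Let $\ell$ be an arm of largest probability, called the \emph{leading arm}. Given learning rates $\gamma_a>0$, the update is
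\begin{equation}\label{eq:update}
p_a\leftarrow p_a+\gamma_a\Big(\frac{I_aR_a}{p_a}-\frac{I_\ell R_\ell}{p_\ell}\Big),\qquad a\ne \ell,
\end{equation}
and the leading arm receives the remaining probability. The bound \eqref{eq:DW} is for $\gamma_a=\alpha p_a^2$.

\subsection{Heuristic Motivation.}

Take $\gamma_a=\alpha p_a^2$, and suppose that an arm with mean $r^\circ$ has probability close to one. Then $x=1/p_{a^\star}$ grows at rate about $\alpha r^\circ$, and is divided by $1+\alpha R^\star$ whenever $a^\star$ is played. This happens at rate $1/x$. After the time change of Lamperti \cite{Lam72}, $\log x$ resembles a L\'evy process with Laplace exponent
\begin{equation}\label{eq:psi}
\psi(\lambda)=\E\big[(1+\alpha R^\star)^{-\lambda}\big]-1+\lambda\alpha r^\circ .
\end{equation}
If $\psi$ has a positive root $\theta$, Cram\'er's estimate suggests that $x$ reaches level $t$ with probability about $t^{-\theta}$. The optimal arm is then ignored for about $t$ steps. Such excursions should contribute $\sum_{t\le T}t^{-\theta}$ to the regret, so we expect transitions at $\theta=1$ and $\theta=0$.

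When the optimal arm leads, we have $p_a\approx1/(\alpha\Delta_at)$. We would like to use a value of $\alpha$ proportional to $\Delta_a$ on arm $a$. Eliminating the unknown $\Delta_a$ between these two relations gives $\alpha\propto(tp_a)^{-1/2}$, that is, $\gamma_a\propto p_a^{3/2}/\sqrt t$.

\subsection{Algorithm and Main Results.}

In the first two theorems the optimal arm is unique and $\gamma_a=\alpha p_a^2$, with $\alpha\in(0,1)$. Define
\[
\epsilon=\E\Big[\frac{R^\star}{1+\alpha R^\star}\Big]-r^\circ,
\qquad
\mu=\E\log(1+\alpha R^\star)-\alpha r^\circ .
\]
The function $\psi$ in \eqref{eq:psi} is strictly convex, with $\psi(0)=0$, $\psi'(0)=-\mu$ and $\psi(1)=-\alpha\epsilon$. In particular $\mu>\alpha\epsilon$. For Bernoulli rewards, $\epsilon>0$ is exactly the condition in \eqref{eq:DW}.

\begin{theorem}\label{thm:log}
If $\epsilon>0$, then $p_{a^\star}(t)\to1$ almost surely and, for all $T$,
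\begin{equation}\label{eq:finite}
\Rg(T)\le\frac{N-1}{\alpha}\log\Big(1+\frac{\alpha T}{1-\alpha}\Big)+Q_0,
\qquad
Q_0=\frac{2\Delta N^2}{\alpha\epsilon}\Big(\frac{1+2\alpha/\epsilon}{1-\alpha}\Big)^2 .
\end{equation}
Moreover, as $T\to\infty$,
\begin{equation}\label{eq:exact}
\Rg(T)=\sum_{a\ne a^\star}\frac{\Delta_a}{\alpha r^\star-\E\log(1+\alpha R_a)}\,\log T+O(1).
\end{equation}
\end{theorem}

The next theorem covers every other value of $\alpha$. We write $f\asymp g$ if $f/g$ is bounded above and below by positive constants for large $T$. The constants may depend on $\alpha$ and on the instance.

\begin{theorem}\label{thm:phase}
Suppose that $\epsilon\le0$.
\begin{itemize}
\item[a)] If $\epsilon=0$, then $\Rg(T)\asymp\log T$.
\item[b)] If $\epsilon<0<\mu$, then $\Rg(T)\asymp T^{1-\theta}$, where $\theta$ is the unique root of $\psi$ in $(0,1)$.
\item[c)] If $\mu=0$, then $\Rg(T)\asymp T/\log T$.
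\item[d)] If $\mu<0$, then $\Rg(T)\asymp T$.
\end{itemize}
In cases a)--c), $p_{a^\star}(t)\to1$ almost surely. In case d), $p_{a^\star}(t)\to0$ with positive probability.
\end{theorem}

We now change the learning rate. The following result has no condition on the gaps, and it allows several optimal arms.

\begin{theorem}\label{thm:free}
At time $t=0,1,2,\dots$, apply the update \eqref{eq:update} with
\begin{equation}\label{eq:rate}
\gamma_a=\frac{p_a^{3/2}}{2\sqrt{t+N}} .
\end{equation}
Then the total probability of the optimal arms tends to $1$ almost surely and, for all $T$,
\[
\Rg(T)\le\sum_{a:\Delta_a>0}\frac{4}{\Delta_a}\log\Big(1+\frac{T}{N-1}\Big)
+C\Big(\frac{mN^3}{\Delta}+\frac{m^2N}{\Delta^3}\Big),
\]
where $m$ is the number of optimal arms and $C$ is an absolute constant.
\end{theorem}

Finally, we consider learning rates that depend only on the state, as in Theorems 2 and 4 of \cite{DW}.

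\begin{theorem}\label{thm:clock}
Let $N=2$ and $\gamma_a=\alpha(p_a)p_a^2$, where $\alpha:(0,1]\to(0,\beta]$ is measurable and $\beta<1$. Suppose that, for some constant $C_0$,
\begin{equation}\label{eq:doubling}
\alpha(v)\le C_0\,\alpha(u)\qquad\text{whenever } u\le v\le (2u)\wedge1 .
\end{equation}
If $\Rg(T)=O(\log T)$ on one instance with distinct means, then $\Rg(T)\asymp T$ on some Bernoulli instance.
\end{theorem}

\medskip
\noindent\textbf{Discussion on Conditions.}
For Bernoulli rewards, Theorems \ref{thm:log} and \ref{thm:phase} say that
\begin{align*}
\Rg(T)=O(\log T)&\iff \alpha(r^\star-\Delta)\le\Delta,\\
p_{a^\star}(t)\to1\text{ almost surely}&\iff \alpha(r^\star-\Delta)\le r^\star\log(1+\alpha).
\end{align*}
So the condition in \eqref{eq:DW} is sharp apart from its endpoint. Neither threshold depends on $N$. The nine-arm simulation in \cite{DW} has means $0.1,\dots,0.9$, and the thresholds for it are $0.125$ and about $0.26$. This explains the convergence to a wrong arm observed there at $\alpha=0.5$. At $\alpha=0.1$, the coefficient in \eqref{eq:exact} is about $74$, against $900$ in \eqref{eq:DW}.

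Since $\epsilon\ge\Delta-\alpha$, we have $Q_0\le144N^2/\alpha$ whenever $\alpha\le\Delta/2$. For Bernoulli rewards the coefficient in the Lai--Robbins bound is at least $r^\star(1-r^\star)\sum_{a:\Delta_a>0}1/\Delta_a$. Thus the leading term of Theorem \ref{thm:free} is optimal up to a constant factor when $r^\star$ is bounded away from $0$ and $1$. The constant $C$ produced by our proof is large, and we have not tried to optimize it.

Condition \eqref{eq:doubling} holds for every positive continuous function that is regularly varying at zero. Only the values of $\alpha$ on $(0,1/2]$ affect the algorithm. So Theorem \ref{thm:clock} covers the cooling schedules of \cite{DW}, and shows that no choice among them removes the unbounded factor multiplying $\log T$.

\section{Model and Notation.}\label{sec:model}

\subsection{Arms, Rewards and Regret.}

There are $N\ge2$ arms, whose means are not all equal. The rewards $R_a(t)$, $t\in\mathbb Z_+$, are independent over arms and times, and $R_a(t)$ has the law of $R_a$. We start from $p_a(0)=1/N$. Ties for the leading arm $\ell(t)$ are broken uniformly at random. The history $H(t)$ consists of all plays and rewards before time $t$ and the leading arms up to and including time $t$. We set
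\[
p(t)=\sum_{a:\Delta_a=0}p_a(t),\qquad q(t)=1-p(t),\qquad
d(t)=\Delta_{\ell(t)},\qquad \rho(t)=\sum_a\Delta_ap_a(t).
\]
The regret is $\Rg(T)=\sum_{t<T}\E\rho(t)$. Since $p_\ell\ge1/N$, we have $d\ge\Delta$ whenever $p<1/N$.

\subsection{Additional Notation.}

We usually omit the argument $t$. For an adapted process $Y$ we write
\[
\tilde Y=Y(t+1),\qquad DY=\E[\tilde Y\mid H(t)]-Y .
\]
In formulas for $DY$, the symbol $\E$ averages over the rewards with the state held fixed. We write $y_+=\max\{y,0\}$ and $x\wedge y=\min\{x,y\}$. Outside Section \ref{sec:free}, positive constants $c,C$ and the constants in $O(\cdot)$ may depend on the instance and the learning rate. They never depend on the time or the state.

\subsection{SAMBA Process.}

The update \eqref{eq:update} makes two kinds of move. If $a\ne\ell$ is played, then mass $\gamma_aR_a/p_a$ moves from $\ell$ to $a$. If $\ell$ is played, then mass $\gamma_aR_\ell/p_\ell$ moves from each $a\neq\ell$ to $\ell$. The first lemma shows that all our processes stay inside the simplex.

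\begin{lemma}\label{lem:simplex}
We have $\tilde p_a\ge(1-\beta)p_a$ for every arm $a$. Here $\beta=\alpha$ in Theorems \ref{thm:log} and \ref{thm:phase}, $\beta=1/2$ in Theorem \ref{thm:free}, and $\beta$ is as given in Theorem \ref{thm:clock}.
\end{lemma}

\begin{proof}
In each case $\gamma_a\le\beta p_ap_\ell$. This follows from $p_a\le p_\ell$ and, for \eqref{eq:rate}, from $(t+N)p_\ell\ge1$. So the first kind of move takes at most $\beta p_\ell$ from $\ell$, and the second takes at most $\beta p_a$ from $a$.
\end{proof}

\begin{lemma}\label{lem:drift}
We have $Dp_a=\gamma_a(r_a-r_\ell)$ for $a\ne\ell$, and
\begin{equation}\label{eq:drift}
D\rho=-\sum_{a\ne\ell}\gamma_a(r_a-r_\ell)^2,
\qquad
Dp=\begin{cases}
d\sum_{a:\Delta_a=0}\gamma_a&\text{if }d>0,\\[2pt]
\sum_{a:\Delta_a>0}\gamma_a\Delta_a&\text{if }d=0.
\end{cases}
\end{equation}
Consequently $\E q(t)$ is non-increasing and $\sum_t\E[Dp(t)]\le1$. If $\Rg(T)=o(T)$, then $p(t)\to1$ almost surely.
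\end{lemma}

\begin{proof}
The first claim is immediate from \eqref{eq:update}. Since the probabilities sum to one, for any weights $w_a$ we have
\[
D\sum_aw_ap_a=\sum_{a\ne\ell}(w_a-w_\ell)\gamma_a(r_a-r_\ell).
\]
Taking $w_a=\Delta_a$ and $w_a=\ind[\Delta_a=0]$ gives \eqref{eq:drift}. Thus $p$ is a submartingale with values in $[0,1]$, and it converges almost surely. As $\Delta T\,\E q(T)\le\Rg(T)$, sub-linear regret forces the limit to be $1$.
\end{proof}

\section{Proof of Theorem \ref{thm:log}.}\label{sec:log}

The proof has three parts. In Section \ref{sec:leader} we bound the regret relative to the leading arm, for any $\alpha$. In Section \ref{sec:wrong} we bound the cost of having a sub-optimal leading arm. In Section \ref{sec:exact} we find the rate of convergence and deduce the theorem.

Here and in Section \ref{sec:phase}, $\gamma_a=\alpha p_a^2$ and $p=p_{a^\star}$. Put $x_a=1/p_a$, $x=1/p$ and $J=\alpha N/(1-\alpha)$. For $a\ne\ell$,
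\begin{equation}\label{eq:x}
\tilde x_a=\begin{cases}
x_a/(1+\alpha R_a)&\text{if $a$ is played},\\[2pt]
x_a+\alpha R_\ell/(p_\ell-\alpha R_\ell p_a)&\text{if $\ell$ is played},\\[2pt]
x_a&\text{otherwise}.
\end{cases}
\end{equation}
For the leading arm, $x_\ell\le N$ and $\tilde x_\ell\le x_\ell/(1-\alpha)$. Hence, for every arm,
\begin{equation}\label{eq:J}
\tilde x_a\le x_a+J,\qquad x_a(t)\le N+Jt .
\end{equation}

\subsection{Regret Relative to the Leading Arm.}\label{sec:leader}

\begin{proposition}\label{prop:leader}
For every $\alpha\in(0,1)$,
\[
\Rg(T)\le\frac{N-1}{\alpha}\log\Big(1+\frac{\alpha T}{1-\alpha}\Big)+\sum_{t<T}\E d(t).
\]
\end{proposition}

\begin{proof}
Let $\Psi=\sum_a\log x_a-\min_a\log x_a$. Then $\Psi=\sum_{a\ne\ell}\log x_a$ and $\tilde\Psi\ge\sum_{a\ne\ell}\log\tilde x_a$, where $\ell=\ell(t)$ in both sums. By convexity, $\log\tilde x_a-\log x_a\ge-(\tilde p_a-p_a)/p_a$. So Lemma \ref{lem:drift} gives
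\[
D\Psi\ge\alpha\sum_{a}p_a(r_\ell-r_a)=\alpha(\rho-d).
\]
By \eqref{eq:J}, $\Psi(T)-\Psi(0)\le(N-1)\log(1+JT/N)$. Take expectations and sum over $t<T$.
\end{proof}

\subsection{The Cost of a Sub-optimal Leading Arm.}\label{sec:wrong}

The function $1/p$ has negative drift when $p$ is small. We continue it linearly to larger values of $p$, where the submartingale property takes over.

\begin{proposition}\label{prop:wrong}
If $\epsilon>0$, then $\sum_{t=0}^\infty\E d(t)\le Q_0$.
\end{proposition}

\begin{proof}
Let $\hat u=\epsilon/(\epsilon+2\alpha)$ and $\hat p=(1-\alpha)\hat u/N$. Define
\[
F(v)=\frac2{\hat p}-\frac{v}{\hat p^2}+\frac{(\hat p-v)_+^2}{v\hat p^2}.
\]
This function equals $1/v$ for $v\le\hat p$ and follows the tangent at $\hat p$ for $v\ge\hat p$. So it is decreasing and $F(v)\le1/v$. We claim that
\begin{equation}\label{eq:F}
DF(p)\le-\frac{\alpha\epsilon}{2\Delta}\,d .
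\end{equation}
Note that $\epsilon\le\Delta$.

Suppose first that $p\ge\hat u/N$, which includes the case $d=0$. Then $p,\tilde p\ge\hat p$ by Lemma \ref{lem:simplex}. So $DF(p)=-Dp/\hat p^2\le-\alpha d$ by \eqref{eq:drift}.

Otherwise $d\ge\Delta$, and $u=p/p_\ell$ is less than $\hat u$. Therefore
\begin{equation}\label{eq:u}
\frac{\alpha^2u}{1-\alpha u}\le\frac{\alpha^2\hat u}{1-\hat u}=\frac{\alpha\epsilon}{2}.
\end{equation}
If $\hat p<p<\hat u/N$, the last term of $F$ is zero at $p$. It can become positive only if $\ell$ is played, and then $\tilde p\ge(1-\alpha u)p$. Hence
\[
DF(p)\le-\frac{\alpha dp^2}{\hat p^2}+p_\ell\frac{(\alpha up)^2}{(1-\alpha u)p\hat p^2}
=\frac{p^2}{\hat p^2}\Big(-\alpha d+\frac{\alpha^2u}{1-\alpha u}\Big)\le-\frac{\alpha d}2 .
\]
If $p\le\hat p$, then $DF(p)\le Dx$. By \eqref{eq:x} and \eqref{eq:u},
\[
Dx=-\E\Big[\frac{\alpha R^\star}{1+\alpha R^\star}\Big]+\E\Big[\frac{\alpha R_\ell}{1-\alpha R_\ell u}\Big]
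\le-\alpha(\epsilon+r^\circ)+\alpha r_\ell+\frac{\alpha\epsilon}2
=-\alpha\Big(\frac\epsilon2+d-\Delta\Big).
\]
This proves \eqref{eq:F} in all three cases. Finally, sum the expectation of \eqref{eq:F} over time and use $F(1/N)-F(1)\le\hat p^{-2}$.
\end{proof}

\subsection{Rate of Convergence and Regret Bound.}\label{sec:exact}

The following expansion will also be used for Theorem \ref{thm:phase}.

\begin{lemma}\label{lem:expand}
If $a\ne\ell$ and $f$ is twice continuously differentiable on $(0,\infty)$, then
\[
Df(x_a)=p_a\,\E\Big[f\Big(\frac{x_a}{1+\alpha R_a}\Big)-f(x_a)\Big]+\alpha r_\ell f'(x_a)+\mathcal E,
\]
where $|\mathcal E|\le C\big(p_a|f'(x_a)|+\sup_{[x_a,x_a+J]}|f''|\big)$. If $v\mapsto f(1/v)$ is convex, then $\mathcal E\ge0$.
\end{lemma}

\begin{proof}
The upward jump $j$ in \eqref{eq:x} satisfies $0\le j\le J$ and $p_\ell j=\alpha R_\ell+O(p_a)$. The bound on $\mathcal E$ follows from Taylor's theorem. When $\ell$ is played, $p_a$ falls by $\alpha p_a^2R_\ell/p_\ell$. The derivative of $v\mapsto f(1/v)$ at $p_a$ is $-f'(x_a)/p_a^2$. So, in the convex case, the increment of $f(x_a)$ is at least $\alpha R_\ell f'(x_a)/p_\ell$. This gives $\mathcal E\ge0$.
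\end{proof}

\begin{lemma}\label{lem:rate}
If $\epsilon>0$, then $\E q(t)=O(1/t)$.
\end{lemma}

\begin{proof}
Let $\bar q(t)=\E q(t)$ and $w(t)=\PP(d(t)>0)$. By Proposition \ref{prop:wrong}, $W=\sum_tw(t)$ is finite. Put $c=\alpha\Delta/N$. By \eqref{eq:drift} and the Cauchy--Schwarz inequality, $Dp\ge cq^2\,\ind[d=0]$. Thus
\[
\bar q(t)-\bar q(t+1)\ge c\big(\bar q(t)-w(t)\big)_+^2 .
\]
Sum this over $T\le t<2T$. Monotonicity of $\bar q$ and Jensen's inequality give
\[
\bar q(T)\ge cT\big(\bar q(2T)-W/T\big)_+^2 .
\]
So $y_k=2^k\bar q(2^k)$ satisfies $y_{k+1}\le2W+2\sqrt{y_k/c}$, and is therefore bounded. Monotonicity extends the bound to all $t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:log}.]
Propositions \ref{prop:leader} and \ref{prop:wrong} give \eqref{eq:finite}, and Lemma \ref{lem:drift} then gives convergence.

For \eqref{eq:exact}, fix $a\ne a^\star$ and put $\kappa_a=\alpha r^\star-\E\log(1+\alpha R_a)\ge\alpha\Delta_a$. If $d=0$, Lemma \ref{lem:expand} gives $D\log x_a=\kappa_ap_a+O(p_a^2)$, and \eqref{eq:drift} gives $p_a^2\le Dp/(\alpha\Delta)$. In every state $D\log x_a$ is bounded, because $1-\alpha\le\tilde p_a/p_a\le N$. Hence
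\[
|D\log x_a-\kappa_ap_a|\le C(Dp+d).
\]
The expectation of the right-hand side is summable over time, by Lemma \ref{lem:drift} and Proposition \ref{prop:wrong}. So
\[
\kappa_a\sum_{t<T}\E p_a(t)=\E\log x_a(T)+O(1).
\]
By \eqref{eq:J}, $\E\log x_a(T)\le\log T+O(1)$. By Jensen's inequality and Lemma \ref{lem:rate},
\[
\E\log x_a(T)\ge-\log\E q(T)\ge\log T-O(1).
\]
Multiplying by $\Delta_a/\kappa_a$ and summing over $a$ proves \eqref{eq:exact}.
\end{proof}

\section{Proof of Theorem \ref{thm:phase}.}\label{sec:phase}

We estimate the lengths of the excursions of $x$, from above in Section \ref{sec:upper} and from below in Section \ref{sec:lower}. The process $x$ is not itself a Markov chain when $N>2$, and the leading arm can change during an excursion. Our Lyapunov functions are chosen to allow for this.

Set $\theta=1$ in case a) and $\theta=0$ in case c). When $d>0$, write $\delta=d-\Delta=r^\circ-r_\ell\ge0$. In such states $Dp\ge\alpha\Delta p^2$. So, by Lemma \ref{lem:drift}, for every $K$,
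\begin{equation}\label{eq:middle}
\sum_{t=0}^\infty\PP\big(d(t)>0,\ x(t)\le K\big)\le\frac{K^2}{\alpha\Delta}.
\end{equation}

\subsection{Recurrence Times.}\label{sec:upper}

In cases a)--c), define for $x\ge1$
\[
h(x)=\begin{cases}x^\theta+x^{\theta/2}&\text{if }\theta>0,\\ \log x+2-x^{-1/2}&\text{if }\theta=0,\end{cases}
\qquad
g(x)=\begin{cases}x&\text{if }\theta<1,\\ x\log x&\text{if }\theta=1.\end{cases}
\]
Note that $h$ is increasing, $h(x)\ge x^\theta$ and $0\le g(x)\le xg'(x)$.

\begin{lemma}\label{lem:hg}
There are $K>N+J$ and $c\in(0,1]$ such that, whenever $x>K$,
\[
Dh(x)\le-c\,\delta x^{\theta-1},\qquad Dg(x)\ge c-\delta g'(x).
\]
\end{lemma}

\begin{proof}
If $x>N$ then $d>0$. For each fixed real $\lambda$, Lemma \ref{lem:expand} gives
\begin{align*}
Dx^\lambda&=x^{\lambda-1}\big(\psi(\lambda)-\lambda\alpha\delta+O(1/x)\big),\\
D\log x&=x^{-1}\big(-\mu-\alpha\delta+O(1/x)\big),\\
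D(x\log x)&=\psi(1)\log x+\psi'(1)-\alpha\delta(1+\log x)+O(x^{-1}\log x).
\end{align*}
The signs of $\psi$ and $\psi'$ used below follow from strict convexity. If $\theta>0$, then $\psi(\theta)=0>\psi(\theta/2)$ and
\[
Dh(x)\le-\theta\alpha\delta x^{\theta-1}+x^{\theta/2-1}\big(\psi(\theta/2)+O(x^{\theta/2-1})\big).
\]
If $\theta=0$, then $\mu=0<\psi(-1/2)$ and
\[
Dh(x)\le-\alpha\delta x^{-1}-x^{-3/2}\big(\psi(-1/2)+O(x^{-1/2})\big).
\]
In both cases the last term is negative for large $x$. For $g$, use $\psi(1)>0$ when $\theta<1$, and use $\psi(1)=0<\psi'(1)$ when $\theta=1$.
\end{proof}

\begin{proposition}\label{prop:upper}
The sum $\sum_{t<T}\PP(d(t)>0)$ is $O(\log T)$ in case a), $O(T^{1-\theta})$ in case b), and $O(T/\log T)$ in case c).
\end{proposition}

\begin{proof}
For $M>K+J$, let $\Lambda(M)=M^{1-\theta}$ if $\theta<1$, and let $\Lambda(M)=\log M$ if $\theta=1$. There is a constant $A$, independent of $M$, such that
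\[
g'(x)\le cA\Lambda(M)x^{\theta-1}\qquad\text{for }1\le x\le M+J .
\]
Then $f=A\Lambda(M)h-g$ is non-negative on $[1,M+J]$. By Lemma \ref{lem:hg}, $Df(x)\le-c$ when $K<x<M$.

Start the chain in any state with $K<x\le K+J$. Let $\tau$ be the first time that $x\le K$, and let $\zeta$ be the exit time of $x$ from $(K,M)$. By \eqref{eq:J}, $x\le M+J$ up to and including time $\zeta$. Optional stopping, applied to $f(x)$ and then to $h(x)$, gives
\[
\E\zeta\le\frac{A\Lambda(M)h(K+J)}{c},\qquad
\PP\big(x(\zeta)\ge M\big)\le\frac{h(K+J)}{h(M)} .
\]
Since $\tau=\zeta$ unless $x(\zeta)\ge M$, we obtain
\begin{equation}\label{eq:excursion}
\E[\tau\wedge T]\le C\Big(\Lambda(M)+\frac{T}{h(M)}\Big).
\end{equation}
For large $T$, take $M=T$ in cases a) and b), and $M=T/\log T$ in case c). Then \eqref{eq:excursion} has the order stated in the proposition.

Now start from the uniform distribution. Each excursion of $x$ above $K$ begins in $(K,K+J]$. One step earlier we have $N<K-J<x\le K$, and so $d>0$. By \eqref{eq:middle}, the expected number of excursions is finite. By the strong Markov property, \eqref{eq:excursion} bounds the expected contribution of each. All other times with $d>0$ are counted in \eqref{eq:middle}.
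\end{proof}

\subsection{Long Excursions.}\label{sec:lower}

In case d) we have $\psi'(0)>0$, so we can fix $\lambda\in(0,1]$ with $\psi(-\lambda)\le0$. Define
\[
h_0(x)=\begin{cases}
x^\theta-N^\theta&\text{in cases a) and b)},\\
\log(x/N)&\text{in case c)},\\
N^{-\lambda}-x^{-\lambda}&\text{in case d)}.
\end{cases}
\]
This function is increasing and vanishes at $N$, and $v\mapsto h_0(1/v)$ is convex. The last part of Lemma \ref{lem:expand} therefore gives
\begin{equation}\label{eq:h0}
Dh_0(x)\ge0\qquad\text{whenever }r_\ell=r^\circ .
\end{equation}

\begin{proposition}\label{prop:lower}
There are $n\in\mathbb N$ and $c>0$ such that, for all large integers $M$,
\[
\PP\big(x(t)>N\text{ for all }n\le t\le n+M\big)\ge\frac{c}{h_0(M+J)} .
\]
\end{proposition}

\begin{proof}
Let $y=\sum_{a:r_a<r^\circ}p_a$, and let $G$ be the set of states with $x>N$ and $y<1/N$. In $G$ the leading arm must have mean $r^\circ$.

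We first reach $G$. Since $\epsilon\le0$, we have $r^\circ>0$. Fix an arm $b$ with $r_b=r^\circ$. Consider the event that $b$ is played, with reward at least $r^\circ$, in each of the first $n$ rounds. It has positive probability. On this event each round increases $p_b$ by at least $\alpha r^\circ(1-p_b)^2/N$, whether or not $b$ leads. So we can fix $n$ such that, on this event, $x(n)\ge2N$ and $y(n)\le1/(2N)$. We condition on this event for the rest of the proof.

Let $Z=h_0(x)(1-Ny)$. Its increment is
\[
\tilde Z-Z=(1-Ny)\big(h_0(\tilde x)-h_0(x)\big)-Nh_0(x)(\tilde y-y)-N\big(h_0(\tilde x)-h_0(x)\big)(\tilde y-y).
\]
Suppose the state is in $G$. The first term has non-negative conditional mean by \eqref{eq:h0}. So does the second, since $Dy\le0$ by Lemma \ref{lem:drift}. If $\ell$ is played, then $\tilde x\ge x$ and $\tilde y\le y$. If another arm is played, then at most one of $x$ and $y$ changes. Thus the third term is non-negative, and $DZ\ge0$ in $G$. The same description of the moves shows that a step out of $G$ makes one factor of $Z$ non-positive and leaves the other unchanged. So $Z\le0$ after such a step.

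Let $M>N+Jn$, and let $\zeta$ be the first time after $n$ at which the chain leaves $G$ or has $x\ge M$. It is almost surely finite by \eqref{eq:middle}. The stopped process $Z$ is bounded, and it is at most $h_0(M+J)$. As $Z(n)\ge h_0(2N)/2$, optional stopping gives
\[
\PP\big(x(\zeta)\ge M\big)\ge\frac{h_0(2N)}{2h_0(M+J)} .
\]
Once $x\ge M$, it cannot decrease until $a^\star$ is played. The probability that $a^\star$ is not played in the next $M$ rounds is at least $(1-1/M)^M\ge1/4$. The result follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:phase}.]
The upper bounds follow from Propositions \ref{prop:leader} and \ref{prop:upper}, and from $\Rg(T)\le T$ in case d). If $x>N$ then $\rho\ge\Delta/2$. So Proposition \ref{prop:lower} gives, for some $M_0$,
\[
\Rg(T)\ge\frac{c\Delta}{2}\sum_{M=M_0}^{T-n-1}\frac1{h_0(M+J)} .
\]
In the four cases this sum has order $\log T$, $T^{1-\theta}$, $T/\log T$ and $T$, respectively.

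Convergence in cases a)--c) follows from Lemma \ref{lem:drift}. In case d), $h_0$ is bounded above. Letting $M\to\infty$ in Proposition \ref{prop:lower} shows that, with positive probability, $d(t)>0$ for all $t\ge n$. By \eqref{eq:middle}, $x(t)\to\infty$ almost surely on this event.
\end{proof}

\begin{remark}
It is suggested in \cite{DW} that reducing $\alpha$ at each change of the leading arm may give logarithmic regret. This fails on some instance for every initial $\alpha$. Take two Bernoulli arms with $r^\star\log(1+\alpha)<\alpha r^\circ$. The proof above shows that, with positive probability, the sub-optimal arm leads at all times. On this event $\alpha$ is never reduced, so the regret is linear.
\end{remark}

\section{Proof of Theorem \ref{thm:free}.}\label{sec:free}

We construct a non-negative process $V$ such that $\rho+DV$ is at most $\sum_{a:\Delta_a>0}4/(\Delta_a(t+N))$ plus a summable error. Section \ref{sec:U} gives the main term of $V$. Section \ref{sec:V} gives two further terms, which are non-zero only when $p$ is small. We combine them in Section \ref{sec:combine}. Throughout, the learning rate is \eqref{eq:rate} and
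\[
s=t+N,\qquad\sigma=\sqrt s,\qquad z=(sp)^{-1/2}.
\]
By convexity, the total learning rate $\Gamma=\sum_{a:\Delta_a=0}\gamma_a$ of the optimal arms satisfies
\begin{equation}\label{eq:Gamma}
\frac{p^{3/2}}{2\sigma\sqrt m}\le\Gamma\le\frac{p^{3/2}}{2\sigma}.
\end{equation}

\subsection{The Logarithmic Term.}\label{sec:U}

\begin{proposition}\label{prop:U}
Let $U=2(s-1)\rho$. Then
\[
\rho+DU\le\begin{cases}
\displaystyle\sum_{a:\Delta_a>0}\frac{4}{s\Delta_a}&\text{if }d=0,\\[14pt]
\displaystyle3d-\frac{\sigma d^2p^{3/2}}{\sqrt m}+\frac{9\sqrt N}{4\sigma}&\text{if }d>0.
\end{cases}
\]
\end{proposition}

\begin{proof}
Put $g_a=r_\ell-r_a$, so that $\rho=d+\sum_ap_ag_a$. We have $DU=2\rho+2sD\rho$. By \eqref{eq:drift},
\[
\rho+DU=3d+\sum_a\big(3p_ag_a-\sigma p_a^{3/2}g_a^2\big).
\]
If $d=0$, then $g_a=\Delta_a$. For $\Delta_a>0$ the summand is largest at $\sqrt{p_a}=2/(\sigma\Delta_a)$, where it equals $4/(s\Delta_a)$.

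If $d>0$, the optimal arms have $g_a=-d$. By \eqref{eq:Gamma}, they contribute at most $-\sigma d^2p^{3/2}/\sqrt m$. Maximizing over $g_a$ bounds every other summand by $9\sqrt{p_a}/(4\sigma)$. Finally, $\sum_a\sqrt{p_a}\le\sqrt N$.
\end{proof}

\subsection{Recovery of the Optimal Arms.}\label{sec:V}

Let $\hat p=1/(32N)$. For $0<k\le2$, define
\[
f_k(v)=\int_v^\infty k\big(w^{-k-1}-\hat p^{-k-1}\big)_+\,dw .
\]
This function vanishes for $v\ge\hat p$. Its derivative is locally Lipschitz, and $0\le f_k''(v)\le k(k+1)v^{-k-2}$ for $v\neq\hat p$. Also
\begin{equation}\label{eq:fk}
\big(v^{-k}-(k+1)\hat p^{-k}\big)_+\le f_k(v)\le v^{-k}.
\end{equation}

\begin{lemma}\label{lem:fk}
If $p\ge2\hat p$, then $f_k(p)=f_k(\tilde p)=0$. In every state,
\[
Df_k(p)\le-\frac{kd\,p^{1/2-k}}{2\sigma\sqrt m}\Big(1-(p/\hat p)^{k+1}\Big)_++\frac{9k(k+1)}{64s}\,p^{-k}.
\]
\end{lemma}

\begin{proof}
The first claim follows from $\tilde p\ge p/2$, and it implies the second when $p\ge2\hat p$. So let $p<2\hat p$. Then $d>0$ and $u=p/p_\ell\le1/16$.

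The value of $p$ rises only when an optimal arm is played. Hence
\[
\E\big[(\tilde p-p)_+^2\mid H(t)\big]\le\sum_{a:\Delta_a=0}\frac{\gamma_a^2}{p_a}\le\frac{p^2}{4s}.
\]
It falls only when $\ell$ is played. By \eqref{eq:Gamma} and $sp_\ell\ge1$, it then falls by at most $\Gamma/p_\ell\le p\sqrt u/2\le p/8$. Moreover
\[
\E\big[(p-\tilde p)_+^2\mid H(t)\big]\le\frac{\Gamma^2}{p_\ell}\le\frac{up^2}{4s}.
\]
Since $Dp=\Gamma d$ and $k+2\le4$, Taylor's theorem gives
\[
Df_k(p)\le f_k'(p)\,\Gamma d+\frac{k(k+1)}{2}\,p^{-k-2}\,\frac{p^2}{4s}\Big(1+\frac{(8/7)^4}{16}\Big).
\]
The last bracket is less than $9/8$. As $f_k'\le0$, the lower bound in \eqref{eq:Gamma} completes the proof.
\end{proof}

We apply this with two values of $k$. The choice $k=1/2$ will pay for the term $3d$ in Proposition \ref{prop:U}, but it leaves an error of order $z$. The choice $k=2$ will pay for that error.

\begin{proposition}\label{prop:V}
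Let $V_1=\sqrt{s-1}\,f_{1/2}(p)$ and $V_2=f_2(p)/(s-1)$.
\begin{itemize}
\item[a)] If $d=0$, then $DV_1=DV_2=0$.
\item[b)] In every state, $DV_1\le9z/8$ and $DV_2\le z^4$.
\item[c)] If $p\le\hat p/5$, then
\[
DV_1\le-\frac{d}{5\sqrt m}+\frac{9z}8,\qquad DV_2\le-\frac{dz^3}{2\sqrt m}.
\]
\end{itemize}
\end{proposition}

\begin{proof}
If $d=0$ then $p\ge1/N\ge2\hat p$, so a) follows from Lemma \ref{lem:fk}. In general,
\[
DV_1\le\sigma Df_{1/2}(p)+\frac{f_{1/2}(p)}{\sigma},\qquad
DV_2\le\frac{Df_2(p)}{s}-\frac{f_2(p)}{s^2}.
\]
So Lemma \ref{lem:fk} and \eqref{eq:fk} give
\begin{align*}
DV_1&\le-\frac{d}{4\sqrt m}\Big(1-(p/\hat p)^{3/2}\Big)_++\frac{9z}8,\\
DV_2&\le-\frac{dz^3}{\sqrt m}\Big(1-(p/\hat p)^3\Big)_++\Big(\frac{27}{32}-p^2f_2(p)\Big)z^4 .
\end{align*}
This proves b). If $p\le\hat p/5$, both positive parts exceed $4/5$. Also $p^2f_2(p)\ge22/25>27/32$ by \eqref{eq:fk}. This proves c).
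\end{proof}

\subsection{Regret Bound.}\label{sec:combine}

\begin{proof}[Proof of Theorem \ref{thm:free}.]
Let $B=2\cdot23^3$ and $M=\sqrt{160N}$, so that $M^{-2}=\hat p/5$. Define
\[
V=U+20\sqrt m\,V_1+\frac{Bm^2}{\Delta^3}V_2 .
\]
Then $V\ge0$ and $V(0)=U(0)\le2N$. By Lemma \ref{lem:simplex}, each $V(t)$ is bounded. We apply Propositions \ref{prop:U} and \ref{prop:V} in three cases.

First, if $d=0$, then
\begin{equation}\label{eq:case1}
\rho+DV\le\sum_{a:\Delta_a>0}\frac4{s\Delta_a}.
\end{equation}

Second, suppose that $p\le M^{-2}$. Then $d\ge\Delta$ and $9\sqrt N/(4\sigma)\le M/(2\sigma)\le z/2$. Writing $\xi=23\sqrt m\,z/\Delta$, we get
\begin{equation}\label{eq:case2}
\rho+DV\le-d+23\sqrt m\,z-\frac{Bd\,m^{3/2}z^3}{2\Delta^3}\le\Delta(-1+\xi-\xi^3)\le0 .
\end{equation}

Third, suppose that $d>0$ and $p>M^{-2}$. Then $z\le M/\sigma$. With $L=\sqrt m\,M^3$,
\[
\rho+DV\le3d-\frac{\sigma d^2}{L}+\frac{23\sqrt m\,M}{\sigma}+\frac{Bm^2M^4}{\Delta^3s^2}.
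\]
Now $3d\le\sigma d^2/(2L)+9L/(2\sigma)$ and $23\sqrt m\,M\le L/2$. Therefore
\begin{equation}\label{eq:case3}
\rho+DV\le\Big(\frac{5L}{\sigma}-\frac{\sigma\Delta^2}{2L}\Big)_++\frac{Bm^2M^4}{\Delta^3s^2}.
\end{equation}

By \eqref{eq:case1}--\eqref{eq:case3}, in every state $\rho+DV$ is at most the sum of the right-hand sides of \eqref{eq:case1} and \eqref{eq:case3}. The positive part in \eqref{eq:case3} vanishes for $s\ge10L^2/\Delta^2$. Since $\sum_{1\le s\le S}s^{-1/2}\le2\sqrt S$, its sum over time is at most $32L^2/\Delta$. Also
\[
\sum_{s=N}^\infty\frac1{s^2}\le\frac2N,\qquad
\sum_{s=N}^{N+T-1}\frac1s\le\log\Big(1+\frac{T}{N-1}\Big).
\]
Taking expectations, summing over $t<T$ and using $V(T)\ge0$, we find
\[
\Rg(T)\le\sum_{a:\Delta_a>0}\frac4{\Delta_a}\log\Big(1+\frac T{N-1}\Big)
+2N+\frac{32mM^6}{\Delta}+\frac{2Bm^2M^4}{N\Delta^3}.
\]
As $M^2=160N$, this is the stated bound. Convergence follows from Lemma \ref{lem:drift}.
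\end{proof}

\section{Proof of Theorem \ref{thm:clock}.}\label{sec:clock}

By \eqref{eq:doubling}, $\alpha$ is bounded away from zero on compact subsets of $(0,1]$. So we can define the decreasing function
\[
S(u)=\int_u^1\frac{dv}{v\,\alpha(v)},\qquad 0<u\le1.
\]
We first show that logarithmic regret limits the growth of $S$ at zero. We then use $S$ to construct an instance on which the optimal arm can be lost.

\begin{lemma}\label{lem:S}
If $\Rg(T)=O(\log T)$ on an instance with distinct means, then there is $C_1>0$ such that $S(u)\le C_1\log(e/u)$ for all $u\in(0,1]$.
\end{lemma}

\begin{proof}
We claim that $DS(q)\le Cq$. By Lemma \ref{lem:simplex}, $\tilde q\ge(1-\beta)q$. If $d>0$, then $q\ge1/2$ and $DS(q)\le S((1-\beta)/2)$, which suffices. If $d=0$, then $q$ can fall only when the optimal arm is played. This has probability $p$, and the fall is at most $\alpha(q)q^2/p$. Iterating \eqref{eq:doubling} shows that $1/(v\alpha(v))\le C/(q\alpha(q))$ for $(1-\beta)q\le v\le q$. The claim follows.

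Since $\rho=\Delta q$ and $\E q(t)$ is non-increasing, we obtain
\[
\E S(q(T))\le S(1/2)+\frac{C\,\Rg(T)}{\Delta}=O(\log T),
\qquad
\E q(T)\le\frac{\Rg(T)}{\Delta T}=O\Big(\frac{\log T}{T}\Big).
\]
By Markov's inequality, $\PP(q(T)\le T^{-1/2})\ge1/2$ for large $T$. Hence $S(T^{-1/2})\le2\,\E S(q(T))=O(\log T)$. Monotonicity of $S$ gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clock}.]
Let $\lambda=1/(2C_1)$, and define
\[
\Phi(u)=\int_0^ue^{\lambda S(v)}\,dv,\qquad
b=\int_0^1e^{-\lambda w/(2C_0)}\,dw\in(0,1).
\]
By Lemma \ref{lem:S}, $e^{\lambda S(v)}\le\sqrt{e/v}$. So $\Phi$ is finite, non-negative, strictly increasing and concave. Consider Bernoulli arms with means $r^\star=1/2$ and $r^\circ=b/2$.

Suppose that $p<1/2$. With probability $pr^\star$, the value of $p$ rises by $\alpha(p)p$. For $0\le w\le1$, condition \eqref{eq:doubling} gives
\[
S(p)-S\big(p+w\alpha(p)p\big)\ge\frac{w\alpha(p)p}{2p\,C_0\alpha(p)}=\frac{w}{2C_0}.
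\]
So this move increases $\Phi(p)$ by at most $b\,\Phi'(p)\alpha(p)p$. With probability $qr^\circ$, the value of $p$ falls by $\alpha(p)p^2/q$. By concavity, this decreases $\Phi(p)$ by at least $\Phi'(p)\alpha(p)p^2/q$. Otherwise $p$ is unchanged. Therefore
\[
D\Phi(p)\le\Phi'(p)\alpha(p)p^2\,(br^\star-r^\circ)=0 .
\]

With positive probability, $p(1)<1/2$. From such a state, optional stopping shows that $p$ ever reaches $[1/2,1]$ with probability at most $\Phi(p(1))/\Phi(1/2)<1$. So, with positive probability, $p(t)<1/2$ for all $t\ge1$. The regret is therefore linear.
\end{proof}

\section{Conclusion.}\label{sec:conc}

With a constant learning parameter, the order of the regret of SAMBA is determined by one convex function, $\psi$, whatever the number of arms. No regular state-dependent learning rate gives logarithmic regret on all instances, but the rate $p_a^{3/2}/(2\sqrt{t+N})$ does so with the same unbiased update.

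We do not know the best dependence on $N$ and $\Delta$ of the additive terms in Theorems \ref{thm:log} and \ref{thm:free}. We also leave open whether some learning rate attains the exact Lai--Robbins constant, and whether a counterpart of Theorem \ref{thm:free} holds for the softmax parametrization or for tabular reinforcement learning.

\end{document}
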